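\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\err}{\mathrm{err}}

\title{A Short Proof of Identifiability for Causal Temporal Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many time series pass through several regimes, each with its own causal graph. Rahmani and Frossard showed that, under additive Gaussian noise with equal variances, the penalized likelihood behind their method CASTOR identifies both the regimes and the graphs. Their proof treats mixed regimes, lagged edges, linear instantaneous edges and nonlinear instantaneous edges separately, and it imports two identifiability theorems. We give a short proof without these cases and without any imported identifiability result. It rests on the fact that a nonnegative affine function is constant, followed by a count of edges. The proof also gives a margin for the score, and one threshold on the penalty that works for every partition and every number of estimated regimes.
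\end{abstract}

\section{INTRODUCTION}

The causal structure of a multivariate time series (MTS) may change at unknown times, as it does between seasons or at the onset of a seizure. The partition of time into regimes must then be learned together with a directed acyclic graph (DAG) for each regime. CASTOR \citep{castor} does so by maximizing a Gaussian log-likelihood with a penalty on edges. The main theorem of that paper, its Theorem~1, says that a wrong graph or a wrong regime asymptotically scores less than the ground truth.

The original proof first argues that an optimal partition does not mix regimes, and then distinguishes three kinds of graph error. Lagged edges are handled by conditional independence, linear instantaneous edges by the theorem of \citet{pb}, and nonlinear instantaneous edges by a result of \citet{anm}. Much of the work lies in those two citations.

We replace this by one observation. If a candidate model makes $x^i$ a sink, its sum of squared residuals is a parabola in $x^i$. Subtracting the true squared residual of $x^i$ leaves an affine function of $x^i$. If the candidate has the true density, this function is also a sum of squares, so its slope is zero. That slope is twice the difference between the true and the candidate mechanism of $x^i$. The same reasoning applies to a sequence of candidates that approaches the true density, which is what a score defined by a supremum requires. Our contributions are:
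\begin{itemize}
\item We prove the theorem from Pinsker's inequality and basic measure theory. All edges and all mechanisms are treated alike, including mechanisms that are linear in some parents and nonlinear in others. No derivatives or moments of the mechanisms are used.
\item We handle wrong graphs and wrong partitions with a single count of edges. It yields a margin for the score and a threshold on the penalty that does not depend on the competing estimate.
\end{itemize}

\paragraph{Related works.}
Writing the score difference as a Kullback--Leibler (KL) term plus a small penalty is taken from \citet{castor}, who build on \citet{dcdi} and \citet{lin}. For one regime, the simplest identifiability proofs we know order conditional variances; see \citet{gh} and \citet{cdw} for linear models, and \citet{gda} for nonlinear ones. They could replace the two citations above. However, they use second moments and show that a law determines its graph, so further arguments would be needed for the supremum in the score, for mixed regimes and for the penalty. Removing sinks one at a time is an established idea \citep{pb,gh}. Our first lemma is closest to \citet{score}, who detect a sink of a nonlinear Gaussian model by the constant second derivative of the log-density. We use a sign in place of the derivative, and a sign survives pointwise limits. Matching each true component to a fitted one is familiar from the consistency of clustering \citep{pollard}.

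Other work on regimes proves different statements. \citet{fantom} allow non-Gaussian or heteroscedastic noise in a mixture with time-varying weights. \citet{spacetime} analyze a description-length score with one graph shared by all regimes. \citet{hulsman} identify Markov switching regimes with instantaneous effects, and \citet{zan} assign regimes through Markov blankets; both rely on existing theory to identify the graphs.

\section{FRAMEWORK}

This section restates the model of \citet{castor}.

\textbf{Notation.} The MTS $(x_t)_{t\in\mathcal T}$ has $d$ components, length $T=|\mathcal T|$ and maximum lag $L$. Its recent past is $y_t=(x_{t-1},\dots,x_{t-L})$, and $z_t=(x_t,y_t)$ is the window at time $t$. A generic window is $z=(x,y)$, with $x=(x^1,\dots,x^d)$. Asterisks mark the ground truth, and ``a.e.'' refers to Lebesgue measure.

\begin{definition}[Temporal Causal Graph and Mechanism]
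A temporal causal graph $\G$ assigns to each $x^i$ a set of parents among the coordinates of $z$, with no loop or directed cycle among $x^1,\dots,x^d$. We identify $\G$ with its set of edges. A mechanism for $\G$ is a measurable map $h=(h_1,\dots,h_d):\mathbb R^{d(L+1)}\to\mathbb R^d$ in which $h_i$ depends only on the parents of $x^i$.
\end{definition}

There are finitely many such graphs. Each mechanism defines a transition density
\begin{equation}\label{density}
f_h(x\mid y)=(2\pi)^{-d/2}\exp\Big(-\frac12\sum_{j=1}^d\big(x^j-h_j(z)\big)^2\Big),
\end{equation}
which has total mass one, as integration in reverse topological order shows.

\textbf{MTS with multiple regimes.} Time is partitioned into regimes $\E^*=(\E^*_1,\dots,\E^*_K)$, each a union of blocks of consecutive times. The regimes have pairwise distinct graphs $\G^*=(\G^{*,1},\dots,\G^{*,K})$, with $M=\sum_\ell|\G^{*,\ell}|$ edges in total. The $L$ windows that straddle each change point are left out of $\mathcal T$. In regime $\ell$ the structural equations are
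\begin{equation}\label{sem}
x_t=g^\ell(z_t)+\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,I),
\end{equation}
where $g^\ell$ is a mechanism for $\G^{*,\ell}$.

\section{THE CASTOR SCORE}

An estimate consists of a partition $\hat\E=(\hat\E_1,\dots,\hat\E_N)$, for any $N$, and graphs $\hat\G=(\hat\G^1,\dots,\hat\G^N)$. For each graph $\G$ one fits a nonempty class $\F(\G)$ of mechanisms, such as linear maps or neural networks. As in the original proof, the model is well specified: $g^\ell\in\F(\G^{*,\ell})$. The classes are otherwise arbitrary. The sample score is
\[
\Sc_T(\hat\G,\hat\E)=\sup_{h^c\in\F(\hat\G^c)}\ \frac1T\sum_{c=1}^N\sum_{t\in\hat\E_c}\log f_{h^c}(x_t\mid y_t)-\lambda\sum_{c=1}^N|\hat\G^c|.
\]
The acyclicity penalties of the algorithm vanish on DAGs, so $\lambda$ is the only penalty coefficient that matters.

Let $P_\ell$ be the law of $z_t$ in regime $\ell$. Let $q_{c\ell}$ be the proportion $|\hat\E_c\cap\E^*_\ell|/T$, or its limit, and put $q_c=\sum_\ell q_{c\ell}$. Following \citet{castor}, estimates are compared \emph{asymptotically} by replacing time averages with expectations:
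\begin{equation}\label{limit}
\Sc(\hat\G,\hat\E)=\sup_{h^c\in\F(\hat\G^c)}\ \sum_{c,\ell}q_{c\ell}\,\mathbb E_{P_\ell}[\log f_{h^c}]-\lambda\sum_c|\hat\G^c|.
\end{equation}
The expectations exist in $[-\infty,0)$ because $f_h<1$, and terms of weight zero are omitted.

Write $D_\ell(h)=\mathbb E_{P_\ell}[\log(f_{g^\ell}/f_h)]\in[0,\infty]$ for the KL divergence between regime $\ell$ and the model $f_h$. By \eqref{sem}, $\mathbb E_{P_\ell}[\log f_{g^\ell}]=-\frac d2\log(2\pi e)$ for every $\ell$. Since $D_\ell(g^\ell)=0$, it follows that
\begin{equation}\label{difference}
\Sc(\G^*,\E^*)-\Sc(\hat\G,\hat\E)=\Delta+\lambda B,
\end{equation}
where the misfit $\Delta$ and the edge surplus $B$ are
\[
\Delta=\inf_{h^c\in\F(\hat\G^c)}\sum_{c,\ell}q_{c\ell}D_\ell(h^c)\ \ge0,
\qquad
B=\sum_c|\hat\G^c|-M\ \ge-M.
\]

\section{IDENTIFIABILITY RESULTS}

We use the hypotheses of \citet{castor} in the following form.

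\begin{assumption}[Stationarity]\label{stat}
On each block of regime $\ell$, the process $(z_t)$ is a segment of a stationary solution of \eqref{sem}, with marginal law $P_\ell$.
\end{assumption}

\begin{assumption}[Causal Markov Property and Sufficiency]\label{markov}
The noise $\epsilon_t$ has independent coordinates and is independent of the past. Thus $f_{g^\ell}$ is the transition density in regime $\ell$.
\end{assumption}

\begin{assumption}[Causal Minimality]\label{minimal}
The transition law of regime $\ell$ does not factorize according to a proper subgraph of $\G^{*,\ell}$.
\end{assumption}

\begin{assumption}[Enough Data]\label{data}
Every regime has a positive share of the data: $\sum_cq_{c\ell}\ge q_{\min}>0$ for all $\ell$, and $q_c>0$ for all $c$.
\end{assumption}

An estimated regime $c$ is \emph{impure} if $q_{ca}>0$ and $q_{cb}>0$ for some $a\ne b$. The fraction of time at which the estimate reports the wrong graph is
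\[
\err=\sum_{(c,\ell):\ \hat\G^c\neq\G^{*,\ell}}q_{c\ell}.
\]

\begin{theorem}\label{main}
Under Assumptions \ref{stat}--\ref{data}, there is $\delta>0$, depending only on $P_1,\dots,P_K$, such that for $0<\lambda\le\delta q_{\min}/(M+1)$ every estimate satisfies
\begin{equation}\label{margin}
\Sc(\G^*,\E^*)-\Sc(\hat\G,\hat\E)\ \ge\ \min\big\{\lambda,\ \max\{\Delta,\ \delta\cdot\err\}\big\}.
\end{equation}
In particular, $\Sc(\G^*,\E^*)>\Sc(\hat\G,\hat\E)$ if some estimated regime $c$
\begin{enumerate}
\item[(a)] has a graph that differs from every true graph, or
\item[(b)] is impure, or
\item[(c)] has a fitted mechanism $h^c$ with $D_\ell(h^c)\ge\kappa$ for all $\ell$, for some $\kappa>0$.
\end{enumerate}
\end{theorem}

In (c), ``fitted'' means maximizing in \eqref{limit}. If the supremum is not attained, the condition is imposed along a maximizing sequence. The full proof is in Appendix~\ref{proof}.

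The last assertion is Theorem~1 of \citet{castor}. Their condition that a regime be close in KL divergence to no true regime can refer to its fitted density, which is case (c). It can also refer to the law $\sum_\ell(q_{c\ell}/q_c)P_\ell$ of its data, which differs from every $P_\ell$ only in case (b).

The theorem identifies the truth up to relabeling. An estimate that ties with the truth has $\err=\Delta=0$ by \eqref{margin}, and then $B=0$ by \eqref{difference}. So each estimated regime is pure and carries its true graph, and each true graph with at least one edge is used exactly once. The only remaining freedom is to split a regime whose graph has no edges, which this score does not penalize.

The original proof takes the passage from $\Sc_T$ to $\Sc$ for granted. As a supplement, Appendix~\ref{sample} justifies it for the usual model classes, also when the change points are chosen from the data.

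\section{CONCLUSION}

A model whose Gaussian likelihood is nearly optimal for a regime must contain all the edges of that regime, and it cannot be nearly optimal for a second one. The true regimes therefore use up the whole edge budget of any competitive estimate. This identifies the graphs and the partition at once. Like the original theorem, the result concerns the exact maximization of the score, and does not assert that the expectation-maximization iterations of CASTOR reach the maximum.

\appendix

\section{PROOF OF THEOREM \ref{main}}\label{proof}

The proof has three steps.
\begin{itemize}
\item Densities that approach the truth have mechanisms that approach the truth.
\item Hence a good fit contains the true edges and serves only one regime.
\item A count of edges then gives \eqref{margin}.
\end{itemize}
We use Pinsker's inequality, $\int|p-p'|\le\sqrt{2D_{\mathrm{KL}}(p\,\|\,p')}$ for probability densities $p,p'$, and the fact that an $L^1$-convergent sequence has an a.e.\ convergent subsequence.

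\subsection{The density determines the mechanism}

\begin{lemma}\label{slope}
If $h^{(n)}$ are mechanisms for one graph $\G$ and $D_\ell(h^{(n)})\to0$, then a subsequence converges to $g^\ell$ a.e.
\end{lemma}

\begin{proof}
Write $g=g^\ell$. Under $P_\ell$ the past $y$ has a density $r>0$, because it results from $L$ transitions with positive density. Pinsker's inequality gives $rf_{h^{(n)}}\to rf_g$ in $L^1$, hence a.e.\ along a subsequence. Taking logarithms in \eqref{density},
\[
\sum_j\big(x^j-h^{(n)}_j\big)^2\longrightarrow\sum_j\big(x^j-g_j\big)^2\qquad\text{a.e.}
\]
Number the variables in a topological order of $\G$ and induct downward from $i=d$. Suppose that $h^{(n)}_j\to g_j$ a.e.\ for all $j>i$. Cancel those terms and subtract $(x^i-g_i)^2$ from both sides:
\[
\big(x^i-h^{(n)}_i\big)^2-\big(x^i-g_i\big)^2+\sum_{j<i}\big(x^j-h^{(n)}_j\big)^2
\longrightarrow\sum_{j<i}\big(x^j-g_j\big)^2\ \ge0\qquad\text{a.e.}
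\]
By Fubini's theorem, this holds a.e.\ on almost every line parallel to the $x^i$-axis. None of $g_i,h^{(n)}_1,\dots,h^{(n)}_i$ depends on $x^i$, so on such a line the left side is affine, with slope $2(g_i-h^{(n)}_i)$. Affine functions that converge at two points have convergent coefficients. The limit is therefore affine and a.e.\ nonnegative, so its slope is zero. Thus $h^{(n)}_i\to g_i$ a.e.
\end{proof}

\subsection{A good fit contains the true edges and serves one regime}

\begin{lemma}\label{gap}
There is $\delta>0$ such that, for every graph $\G$, every mechanism $h$ for $\G$ and all true regimes $a,b$, possibly equal,
\[
D_a(h)<\delta\ \text{ and }\ D_b(h)<\delta\quad\Longrightarrow\quad\G^{*,a}\subseteq\G\ \text{ and }\ a=b.
\]
\end{lemma}

\begin{proof}
Minimality has the following consequence:
\begin{equation}\label{contain}
\text{if $g^a$ equals a mechanism for $\G$ a.e., then $\G^{*,a}\subseteq\G$.}
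\end{equation}
Indeed, suppose that $w$ is a parent of $x^i$ in $\G^{*,a}$ but not in $\G$. Then $g^a_i$ equals a.e.\ a function that does not depend on $w$. By Fubini's theorem, freezing $w$ at a suitable constant changes $g^a_i$ only on a null set. This deletes an edge and preserves the transition law, contrary to Assumption~\ref{minimal}.

Now suppose that each $\delta=1/n$ has a counterexample. There are finitely many triples $(\G,a,b)$, so one of them occurs infinitely often. By Lemma~\ref{slope}, used twice, a subsequence of its mechanisms converges a.e.\ to both $g^a$ and $g^b$. The limit is a mechanism for $\G$, once each coordinate is set to $0$ where it has no finite limit. So \eqref{contain} gives $\G^{*,a}\subseteq\G$. Since $g^a=g^b$ a.e., it also gives $\G^{*,a}\subseteq\G^{*,b}\subseteq\G^{*,a}$, whence $a=b$. The triple is therefore not a counterexample.
\end{proof}

\subsection{The true regimes use up all the edges}

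\begin{proof}[Proof of Theorem \ref{main}]
Take $\delta$ from Lemma~\ref{gap}. By \eqref{difference}, to prove \eqref{margin} we may assume that $\Delta+\lambda B<\lambda$. Take any $h^c\in\F(\hat\G^c)$ whose misfit $A=\sum_{c,\ell}q_{c\ell}D_\ell(h^c)$ satisfies $A+\lambda B<\lambda$. Say that $c$ \emph{fits} $\ell$ if $D_\ell(h^c)<\delta$.

Since $B\ge-M$, we have $A<\lambda(M+1)\le\delta q_{\min}$. A true regime that no $c$ fits would contribute at least $\delta q_{\min}$ to $A$. So for each $\ell$ we can choose some $c(\ell)$ that fits it. By Lemma~\ref{gap}, the indices $c(\ell)$ are distinct and $\hat\G^{c(\ell)}\supseteq\G^{*,\ell}$. Hence $B\ge0$. But $B$ is an integer and $\lambda B<\lambda$. Thus $B=0$, and all these inclusions are equalities.

The choice of $c(\ell)$ was arbitrary, so $\hat\G^c=\G^{*,\ell}$ whenever $c$ fits $\ell$. Every pair $(c,\ell)$ counted in $\err$ therefore has $D_\ell(h^c)\ge\delta$, and $A\ge\delta\cdot\err$. Letting $A$ tend to $\Delta$ gives
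\[
\Delta+\lambda B=\Delta\ge\delta\cdot\err,
\]
which proves \eqref{margin}.

In case (a), $\err\ge q_c>0$. In case (b), $\hat\G^c$ cannot equal both $\G^{*,a}$ and $\G^{*,b}$, so $\err\ge\min\{q_{ca},q_{cb}\}>0$. In case (c), $\Delta\ge\kappa q_c>0$.
\end{proof}

\section{CONVERGENCE OF THE SAMPLE SCORE}\label{sample}

This appendix is not used in the proof above. The strict inequality of Theorem~\ref{main} carries over to $\Sc_T$, with probability tending to one, whenever the two sample scores converge in probability to their limits \eqref{limit}. Such convergence needs some restriction, because an unrestricted class can interpolate the data and an unrestricted partition can sort points by their residuals. The following conditions suffice.

\begin{proposition}
Let Assumptions \ref{stat} and \ref{markov} hold, fix $J$, and let $\E^*$ have at most $J$ blocks. Suppose that each $\F(\G)$ is either
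\begin{enumerate}
\item[(i)] the class of linear mechanisms for $\G$, with $\mathbb E_{P_\ell}|z|^2<\infty$ for all $\ell$; or
\item[(ii)] a family $\{h_\theta\}_{\theta\in\Theta}$, with $\Theta$ compact metric, $\theta\mapsto h_\theta(z)$ continuous, and $\mathbb E_{P_\ell}\sup_\theta|x-h_\theta(z)|^2<\infty$ for all $\ell$.
\end{enumerate}
Compute $\Sc$ with the proportions $q_{c\ell}$ at length $T$. Then $\Sc_T-\Sc\to0$ in probability, uniformly over all estimates with at most $J$ blocks.
\end{proposition}

Case (ii) includes networks of a fixed architecture with Lipschitz activations and weights in a compact set, when second moments are finite. By uniformity, \eqref{margin} holds for $\Sc_T$ up to an $o_P(1)$ term, even if the estimate depends on the data.

\begin{proof}
Fix a graph. Put $\varphi(z)=zz^\top$ in case (i), and $\varphi(z)=(\theta\mapsto\log f_{h_\theta}(x\mid y))\in C(\Theta)$ in case (ii). The stationary Markov chain $(z_t)$ of regime $\ell$ has a positive $(L+1)$-step density, so it is ergodic. Mourier's ergodic theorem states that averages of an integrable function with values in a separable Banach space, taken along a stationary ergodic sequence, converge in norm to its mean almost surely \citep[Section~4.2]{krengel}. Hence the sums of $\varphi(z_t)-\mathbb E_{P_\ell}\varphi$ over the initial segments of a block are uniformly $o_P(T)$. Each $\hat\E_c\cap\E^*_\ell$ consists of boundedly many differences of such segments. So, uniformly over the partitions,
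\[
\Big\|\frac1T\sum_{t\in\hat\E_c}\varphi(z_t)-\sum_\ell q_{c\ell}\,\mathbb E_{P_\ell}\varphi\Big\|=o_P(1).
\]
Up to a common constant, the contributions of regime $c$ to $\Sc_T$ and $\Sc$ are the values of one function $\psi$ at these two terms. In case (ii), $\psi$ is the maximum over $\Theta$, which is $1$-Lipschitz. In case (i),
\[
\psi(\Sigma)=-\frac12\sum_{i=1}^d\min_\beta\,(e_i-\beta)^\top\Sigma\,(e_i-\beta),
\]
where $e_i$ is the coordinate vector of $x^i$ and $\beta$ is supported on its parents. On positive semidefinite matrices, $\psi$ is continuous at each positive definite one, by the least squares formula, and at $0$, since $|\psi(\Sigma)|\le\operatorname{tr}\Sigma$. Because each $P_\ell$ has a density, the compact set $\{\sum_\ell s_\ell\,\mathbb E_{P_\ell}\varphi:s\in[0,1]^K\}$ consists of such points, so continuity at this set is uniform. Summing over at most $J$ regimes and taking the maximum over the finitely many graphs completes the proof.
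\end{proof}

\end{document}
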